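\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{tm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cy}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bB}{\mathbf{B}}

\title{Sharp Detection Boundaries for Two-Sample Gaussian Covariance Testing under an Unknown Ordering of the Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of sparse and faint differences between two $p\times p$ covariance matrices when the variables are weakly dependent in some unknown order. The data are Gaussian with eigenvalues bounded away from zero and infinity, the sample sizes $n_1\asymp n_2$ are polynomial in $p$, and the number of differences is at least of order $p^{2-2\beta}$, with $1/2<\beta<1$. In the hidden order, dependence has range at most $w\to\infty$, and consecutive variables have absolute correlation at least $\lambda\to0$.

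For $w=p^{o(1)}$, and under exponential mixing, the minimax detection boundary jumps at $\lambda^2=2\log(p)/(n_1+n_2)$. Below this value it is the Ingster--Donoho--Jin boundary for $p^2$ normal means. Above it, it is the boundary for $p$ means, as if the order were known, and for $\beta<3/4$ differences polynomially smaller than $n_1^{-1/2}$ become detectable. For $w=p^{\omega}$ and $\lambda$ of larger order than the critical value, the boundary is that for $\min(pw^2,p^2)$ means, against $pw$ means when the order is known. In this regime, not knowing the order squares the bandwidth. The boundaries are attained in polynomial time by a test that uses $w$ but not the sparsity or strength of the differences.
\end{abstract}

\section{Introduction}

Two covariance matrices of dimension $p$ can differ in any of $q=p(p+1)/2$ entries, and a test of their equality pays for searching among them. The $\ell_2$-test of Li and Chen (2012) and the maximum test of Cai, Liu and Xia (2013) search all the entries. If the variables have a known order along which dependence decays, the search can be confined to a band; see Butucea and Zgheib (2016) and He and Chen (2018). Many data sets come with no such order.

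Chen, Guo and Qiu (2019), referred to below as CGQ, adopted an assumption between these two situations: the variables are mixing after an \emph{unknown} permutation. They proposed a multi-level thresholding test for $q^{1-\beta}$ differences of size $\sqrt{\log(p)/n}$, where $n$ is the effective sample size. Its detection boundary agrees with the normal means boundary of Ingster (1997) and Donoho and Jin (2004) except for $\beta$ near $1/2$. For Gaussian data with $n\asymp p^\xi$, they proved that the rate $\sqrt{\log(p)/n}$ is minimax when $\beta>\max\{2/3,(3-\xi)/4\}$. In the one-sample problem, Chen, Qiu and Zhang (2023) later showed that the normal means boundary is a minimax lower bound, attained by thresholding over much of the sparsity range.

CGQ used the hidden order to obtain the null distribution of their statistic. They observed that mixing forces the differences to lie near the diagonal in that order, and argued that this matters little because the order is not the observed one. However, the correlations shared by the two populations carry information about the order. This raises the question of when the information can be used, and how much it is worth.

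Let $w$ be the range of dependence in the hidden order, and let $\lambda$ be a lower bound on the absolute correlation of consecutive variables. Put $b=(n_1+n_2)\lambda^2/(2\log p)$. We consider Gaussian data with well-conditioned covariances, comparable polynomial sample sizes, $w\to\infty$, $\lambda\to0$ and $\beta\in(1/2,1)$. In each case below we prove that the minimax boundary, with its constant, is the normal means boundary for the stated number of means.
\begin{center}
\begin{tabular}{llll}
\hline
Order & Range & Neighbour correlation & Effective number of means\\
\hline
known & $w=p^{\omega+o(1)}$ & any $b$ & $pw$\\
unknown & $w=p^{\omega+o(1)}$ & $\limsup b<1$ & $p^2$\\
unknown & $w=p^{o(1)}$ & $\liminf b>1$ & $p$\\
unknown & $w=p^{\omega+o(1)}$ & $b\to\infty$ & $\min(pw^2,p^2)$\\
\hline
\end{tabular}
\end{center}

The second and third lines also hold under the mixing assumption of CGQ. They show that, for the detection boundary, the assumption is worth nothing below $b=1$ and as much as the order itself above it. In the latter case, which contains the autoregressive design in the simulations of CGQ, the usual boundary is beaten at every $\beta$, and by a power of $p$ when $\beta<3/4$. The fourth line shows a second obstruction, which persists even if the null covariance matrix is given: one covariance matrix can be banded in many very different orders.

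Several earlier ideas enter the work. Wagaman and Levina (2009) reordered variables before banding for the purpose of estimation. Cai, Sun and Wang (2019) used a pooled statistic as side information in two-sample multiple testing. The value $b=1$, at which one link carries $\log p$ nats, is the threshold for almost exact recovery of hidden Hamiltonian cycles and matchings (Dai, Cullina and Kiyavash, 2019; Ding et al., 2021); see Bagaria et al.\ (2020) for exact recovery. Failure of recovery is not enough for our lower bound, since even a list of $p^{2-c}$ candidate pairs would lower the boundary. We need the ends of a chain of boundedly many links to be almost uniformly spread under the posterior. The $w^2$ lower bound adapts the unpredictable paths of Benjamini, Pemantle and Peres (1998) and H\"aggstr\"om and Mossel (1998), which Arias-Castro et al.\ (2008) brought to detection problems.

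Section 2 gives the setting. Sections 3 and 4 construct the statistics and the test, and Section 5 states the detection boundaries. Section 6 discusses their scope. All proofs are in the Appendix.

\section{Preliminary}

We observe independent random samples of sizes $n_1$ and $n_2$ from two $p$-variate populations with unknown means and covariances $\Sigma_g=(\sigma_{ijg})$, $g=1,2$. Put
\[
n=\frac{n_1n_2}{n_1+n_2},\qquad L=\log q,\qquad \bar\Sigma=(\bar\sigma_{ij})=\frac{n_1\Sigma_1+n_2\Sigma_2}{n_1+n_2}.
\]
The letters $e,f$ denote pairs $(i,j)$ with $i\le j$. Let $\delta_e=\sigma_{e1}-\sigma_{e2}$ and $\cS=\{e:\delta_e\ne0\}$. Let $\theta_{eg}$ be the variance of the product of the centred variables $i$ and $j$ in population $g$, and $\theta_e=\sum_g(n/n_g)\theta_{eg}$. As in CGQ, the standardized strength of a difference is $r_e=n\delta_e^2/(2\theta_eL)$.

Limits are taken as $p\to\infty$. In the following assumptions $\xi,\tau\in(0,1)$ are fixed, and $\pi(i)$ is the position of variable $i$ in an ordering $\pi$.

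\begin{as}\label{a1}
$n_1\asymp n_2$ and $p^{\xi}\le n\le p^{1/\xi}$.
\end{as}
\begin{as}\label{a2}
Both populations are Gaussian, and the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[\tau,1/\tau]$.
\end{as}
\begin{as}\label{a3}
$|\sigma_{ijg}|\le1/(pn)$ for $g=1,2$ whenever $|\pi(i)-\pi(j)|>w$.
\end{as}
\begin{as}\label{a4}
$|\bar\sigma_{ij}|\ge\lambda(\bar\sigma_{ii}\bar\sigma_{jj})^{1/2}$ whenever $|\pi(i)-\pi(j)|=1$.
\end{as}

Assumption \ref{a1} is in force throughout, as are the conventions
\[
w\le p,\quad w\to\infty,\quad \frac{\log w}{\log p}\to\omega\in[0,1],\qquad 0\le\lambda\to0,\qquad b=\frac{(n_1+n_2)\lambda^2}{2\log p}.
\]
The integer $w$ is only an upper bound and $\lambda$ only a lower bound, so a fixed bandwidth and fixed neighbour correlations are covered. Exponential mixing implies Assumption \ref{a3} with $w=\lceil L^2\rceil$. We call the pairs with $|\pi(i)-\pi(j)|=1$ \emph{links}, and write $\cB_\pi$ for the band of pairs with $|\pi(i)-\pi(j)|\le w$.

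Let $\cC_\pi(w,\lambda)$ be the class of pairs of populations satisfying Assumptions \ref{a2}--\ref{a4}, and let $\cC(w,\lambda)=\bigcup_\pi\cC_\pi(w,\lambda)$. These describe a known and an unknown order. For $\beta\in(1/2,1)$ and $m=\lfloor q^{1-\beta}\rfloor$, we test
\begin{equation}\label{hyp}
H_0:\Sigma_1=\Sigma_2\qquad\text{against}\qquad H_a:\ |\cS|\ge m\ \text{ and }\ r_e\ge r(a)\text{ for all }e\in\cS,
\end{equation}
where $r(a)=a$ if $a>0$ and $r(a)=q^{a}$ if $a<0$. Positive $a$ is the usual rare and faint scale. Negative $a$ describes polynomially weaker signals, as in the dense calibration of Cai, Jeng and Jin (2011).

The boundary for $m$ signals among $q^\nu$ independent normal means is
\begin{equation}\label{rho}
\rho_\nu(\beta)=\max_{1<s\le2}\Big\{\frac{\nu}{s}-\frac{1-\beta}{s-1}\Big\}=
\begin{cases}\beta-1+\nu/2,&\beta\le1-\nu/4,\\ (\sqrt\nu-\sqrt{1-\beta})^2,&\beta>1-\nu/4.\end{cases}
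\end{equation}
In particular $\rho_1$ is the Ingster--Donoho--Jin curve. The minimax risk over a class is the infimum, over tests, of the largest type I error plus the largest type II error for (\ref{hyp}) within the class. We say that the class \emph{has boundary $\rho_\nu$} if, for all fixed $\beta\in(1/2,1)$ and $a\neq0$, this risk tends to $0$ when $a>\rho_\nu(\beta)$ and to $1$ when $a<\rho_\nu(\beta)$.

Below, $C$ and $c$ are positive constants that may change from line to line. All bounds are uniform over the class considered.

\section{Product statistics for covariance matrices}

A sum of many entrywise statistics has to be centred very accurately, and here the entries will themselves be chosen from the data. We therefore use statistics whose null mean is exactly zero.

Choose $\gamma\to\infty$ with $\gamma\le L$, and let $N_0=\lceil L^5\rceil$ and $N_1=\lceil\gamma N_0\rceil$. Divide sample $g$ into $N_0+N_1$ blocks of size $d_g+1=\lfloor n_g/(N_0+N_1)\rfloor$. Let $S_g^k$ be the unbiased sample covariance of block $k$, and put
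\[
d=\frac{d_1d_2}{d_1+d_2},\qquad D^k=\sqrt d\,(S_1^k-S_2^k),\qquad P^k=\frac{d_1S_1^k+d_2S_2^k}{d_1+d_2}.
\]
The first $N_0$ blocks form \emph{part 0} and the others \emph{part 1}. Part 1 contains almost all of the data.

Fix a part $j\in\{0,1\}$, write $N=N_j$, and let $\hat v_e$ be the sample variance of $D_e^k$ over the \emph{other} part. With $k$ ranging over part $j$, define $Z_{ke}=D_e^k/\sqrt{\hat v_e}$, $F_e=N^{-1/2}\sum_kZ_{ke}$ and
\begin{equation}\label{U}
U_e(t)=\frac12\prod_k\Big(1+\frac{tZ_{ke}}{\sqrt N}\Big)+\frac12\prod_k\Big(1-\frac{tZ_{ke}}{\sqrt N}\Big)-1,\qquad
T_j(\cE,t)=e^{-t^2/2}\sum_{e\in\cE}U_e(t).
\end{equation}
Here $\cE$ is a set of pairs and $t\in\{1,\dots,\lceil\sqrt{2L}\rceil\}$. The products are generating functions of $U$-statistics like those of He et al.\ (2021), and they also appear in the betting approach of Waudby-Smith and Ramdas (2024). The parameter $t$ plays the role of a threshold level.

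Given the other part, $F_e$ has mean $\mu_e=(Nd/\hat v_e)^{1/2}\delta_e$. Strong differences will be caught by a maximum statistic, so it is enough to study (\ref{U}) when
\begin{equation}\label{faint}
\max_e r_e\le4 .
\end{equation}
This condition holds under $H_0$.

\begin{pn}\label{p1}
Suppose Assumption \ref{a2} and (\ref{faint}) hold. There is an event determined by the other part, with probability tending to one, on which $\hat v_e=\theta_e\{1+o(1)\}$, $\max_e|\mu_e|\le3\sqrt L$, and the following hold conditionally on that part.

(i) $EU_e(t)=0$ if $\delta_e=0$, and $EU_e(1)\ge\mu_e^2/4$ for all $e$. For every $\cE$ determined by the other part,
\[
\Var T_j(\cE,t)\le C|\cE|\exp\big(2t\max_{e\in\cE}|\mu_e|\big).
\]

(ii) With probability tending to one, $1+U_e(t)\ge\exp\{t|F_e|-t^2/2-o(L)\}$ for all $e$ and $t$.
\end{pn}

\section{Test with a learned band}

Let $\hat\rho^{(j)}$ be the correlation matrix of the average of $P^k$ over part $j$. Put $M=N_1(d_1+d_2)$ and $\varkappa^2=2\log(pw^2L^2)$. Define two graphs on the variables by the edge sets
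\[
\widehat G_0=\{e:|\hat\rho_e^{(0)}|>\gamma\sqrt{L/n}\},\qquad
\widehat G_1=\{e:|\hat\rho_e^{(1)}|>\varkappa/\sqrt M\}.
\]
Let $\hE_j$ be the set of pairs, diagonal ones included, at graph distance at most $w$ in $\widehat G_j$. No ordering is estimated. Write $W=4Lw^2$ and $A_e=N_1^{-1/2}\sum_k(D_e^k-ED_e^k)$, the sum being over part 1.

\begin{pn}\label{p2}
Suppose Assumptions \ref{a2}--\ref{a4} and (\ref{faint}) hold.

(i) If $\gamma^2=o(b)$, then with probability tending to one $\cB_\pi\subset\hE_0$ and $|\hE_0|\le p(w^2+1)$.

(ii) Outside an event whose probability is smaller than any power of $1/p$, every ball of radius $w$ in $\widehat G_1$ has at most $W$ vertices.

(iii) If $\omega=0$ and $\liminf b>1$, then $E\{e^{zA_e}\I(e\notin\hE_1)\}=o(Ee^{zA_e})$, uniformly in $e\in\cB_\pi$ and $|z|\le C\sqrt L$.
\end{pn}

Part (iii) says that a pair in the band is likely to be selected, even when its difference statistic is tilted to an unusually large value.

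When $b$ is near one, learning the band needs almost all the data. So does testing at the sharp constant. The next proposition shows that the same data can serve both purposes. Let $\cO$ be the set of variables that occur in no pair of $\cS$, and define $\hE_1^{\cO}$ like $\hE_1$, from the subgraph of $\widehat G_1$ induced on $\cO$.

\begin{pn}\label{p3}
Suppose Assumptions \ref{a2}--\ref{a4} and (\ref{faint}) hold. Conditionally on part 0, on the event of Proposition \ref{p1}, $E\,T_1(\hE_1^{\cO},t)^2\le CpW^4$.
\end{pn}

Let $\cE_*$ be the set of all pairs, or $\cB_\pi$ if the order is known. The test rejects $H_0$ if, for some $t$, one of the following occurs:
\begin{align*}
&\text{(T0)}\quad \max_e|F_e|>2\sqrt L\ \text{ in part 1},&&\text{(T1)}\quad T_1(\cE_*,t)>L|\cE_*|^{1/2},\\
&\text{(T2)}\quad T_1(\hE_0,t)>L|\hE_0|^{1/2},&&\text{(T3)}\quad T_0(\hE_1,t)>L|\hE_1|^{1/2},\\
&\text{(T4)}\quad T_1(\hE_1,t)>LW^2\sqrt p .
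\end{align*}
It runs in polynomial time and does not use $\beta$ or $a$. With $\cE_*$ equal to all pairs, it is invariant under permutations of the variables.

\begin{tm}\label{t1}
The type I error of the test tends to zero uniformly over $\cC(w,\lambda)$.
\end{tm}

\section{Power and detection boundary}

We begin with the known order, which serves as a benchmark.

\begin{tm}\label{t2}
The class $\cC_\pi(w,\lambda)$ has boundary $\rho_\nu$ with $\nu=(1+\omega)/2$.
\end{tm}

The first main result is that, under short-range dependence, the price of not knowing the order is all or nothing.

\begin{tm}\label{t3}
(i) If $\limsup b<1$, then $\cC(w,\lambda)$ has boundary $\rho_1$, for every $\omega\in[0,1]$.

(ii) If $\liminf b>1$ and $\omega=0$, then $\cC(w,\lambda)$ has boundary $\rho_{1/2}$.

\noindent The test of Section 4 attains the boundary in both cases.
\end{tm}

For $b<1$ the data do say something about the order. Roughly, they narrow the successor of a variable down to $p^{1-b}$ candidates. But the differences may sit several links apart, and after a bounded number of links the uncertainty has spread over all the variables. This explains why the boundary does not move gradually with $b$. The theorem carries over to the mixing model of CGQ.

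\begin{cy}\label{c1}
Replace Assumption \ref{a3} by the condition that, in the order $\pi$, both populations have $\beta$-mixing coefficients at most $C_0e^{-c_0h}$ at lag $h\geq1$, for fixed $C_0,c_0>0$.

(i) The boundary is $\rho_1$ if $\limsup b<1$, and $\rho_{1/2}$ if $\liminf b>1$.

(ii) If $b\to\infty$, the boundary remains $\rho_{1/2}$ when Assumption \ref{a2} is weakened as follows: each centred variable has sub-Gaussian norm at most $K_0$, and $\sigma_{iig},\theta_{eg}\ge1/K_0$, for a fixed large $K_0$.
\end{cy}

With $\lambda=0$, part (i) gives the sharp boundary for the well-conditioned Gaussian version of the CGQ model at every $\beta\in(1/2,1)$. Above $b=1$ the picture is different, since $\rho_{1/2}(\beta)=\beta-3/4$ for $\beta\le7/8$. For $\beta<3/4$ the critical size of a difference is then $p^{\beta-3/4+o(1)}n^{-1/2}$. For example, the first simulation design of CGQ is a randomly permuted autoregressive structure with $\beta=0.6$. Asymptotically, differences of size $p^{-0.15+\epsilon}n^{-1/2}$ are detectable in that design for every $\epsilon>0$.

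The second main result concerns long-range dependence.

\begin{tm}\label{t4}
Let $\nu=\min(1/2+\omega,1)$. If $b\to\infty$, then $\cC(w,\lambda)$ has boundary $\rho_\nu$, attained by the test of Section 4 with $\gamma^2=o(b)$. The lower bound holds for every $\lambda\to0$, and it holds even if the null hypothesis is reduced to one suitably chosen distribution.
\end{tm}

The test searches $pw^2$ pairs because $w$ steps in the correlation graph can move $w^2$ positions in the order. The theorem says that this apparently crude bound cannot be improved. The reason is that a $w\times w$ grid can be swept out, with bandwidth of order $w$, along many different families of curves. For $w\ge\sqrt p$, bandedness in an unknown order therefore does not lower the boundary at all. A known order lowers it for every $\omega<1$.

\section{Discussion}

The results leave open the critical value $b=1$, and the range $0<\omega<1/2$ with bounded $b>1$, where the two obstructions can interact. They do not cover the exponential growth of $p$ that CGQ also allowed. Normality is used for the sharp threshold in $b$; Corollary \ref{c1}(ii) removes it only when $b\to\infty$.

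The boundaries are minimax over classes with $\lambda\to0$, and the least favourable covariances are close to the identity. The upper bounds apply to fixed neighbour correlations. On a subclass with such correlations the constant might be lowered further by a precision matrix transformation, as in Hall and Jin (2010). Finally, Assumption \ref{a4} with $\lambda>0$ excludes block diagonal covariances such as the second design of CGQ, whose correlations say nothing about the order of the blocks.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Upper bounds}

We first record two facts.

(F1) The variables $D_e^k-ED_e^k$ and $\sqrt d(P_e^k-EP_e^k)$ have bounded sub-exponential norms. This follows from Bernstein's inequality.

(F2) The matrix $V=\Cov(D^k)$ satisfies $\|V\|\le C$ and $V_{ee}=\theta_e\{1+o(1)\}\ge c$. Indeed $V=\sum_g(d/d_g)\Xi_g$, where $\Xi_g$ has entries $\sigma_{ii'g}\sigma_{jj'g}+\sigma_{ij'g}\sigma_{ji'g}$ and $\|\Xi_g\|\le2\|\Sigma_g\|^2$.

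Also $N_1d=n\{1+o(1)\}$, $N_0d\asymp n/\gamma$, and $EP_e^k=\bar\sigma_e+O(L^6/n)$. For either part, let $A_e$ and $B_e$ be $N^{-1/2}$ times the sums over $k$ of the two variables in (F1). Since $N\ge L^5$, a Taylor expansion of the cumulant generating function gives
\begin{equation}\label{mgf}
\log Ee^{zA+z'A'}=\tfrac12\Var(zA+z'A')+o(1),\qquad |z|,|z'|\le C\sqrt L,
\end{equation}
whenever $A$ and $A'$ are among the $A_e$ and $B_e$. By (F1), the event
\[
\mathcal D=\{\max_{k,e}|P_e^k-\bar\sigma_e|\le L^{-2}\}
\]
has probability at least $1-e^{-p^c}$.

\medskip\noindent\textbf{Proof of Proposition \ref{p1}.}
By (F1), $\max_{k,e}|D_e^k-ED_e^k|\le CL$ with probability tending to one. Apply Bernstein's inequality to the squares truncated at this level. In each part, all sample variances are then within $O(\sqrt{L/N}+L^3/N)=O(L^{-2})$ of $V_{ee}$, with probability tending to one. We take this event for the other part. On it $\mu_e^2\le8L\{1+o(1)\}$. Conditionally, the vectors $Z_k$ are i.i.d.\ with mean $\mu/\sqrt N$ and a covariance $R$ satisfying
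\begin{equation}\label{R}
\|R\|\le C,\qquad R_{ee}=1+O(L^{-2}).
\end{equation}

The claims on the mean follow from $EU_e(t)=\frac12\sum_\pm(1\pm t\mu_e/N)^N-1$. Fix one sign and put $\alpha_e=1\pm t\mu_e/N$. The corresponding products for $e$ and $f$ have covariance
\[
\sum_{l\ge1}\binom Nl(t^2R_{ef}/N)^l(\alpha_e\alpha_f)^{N-l}.
\]
By Schur's inequality the matrix $(R_{ef}^l)$ has norm at most $\|R\|(\max_eR_{ee})^{l-1}$. Also $|\alpha_e|^{N-l}\le e^{t|\mu_e|}$. Summing over $e,f\in\cE$ and over $l$ proves (i).

With probability tending to one, $|Z_{ke}|\le CL$, $|F_e|\le C\sqrt L$ and $N^{-1}\sum_kZ_{ke}^2=1+o(1)$ for all $k$ and $e$. Then $t|Z_{ke}|/\sqrt N=O(1/L)$. Both products in (\ref{U}) are positive, and their logarithms equal $\pm tF_e-t^2/2+o(L)$. This proves (ii). \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{p2}.}
(i) By (\ref{mgf}), with probability tending to one all entries of $\hat\rho^{(0)}$ are within $C\sqrt{\gamma L/n}$ of the correlations of $\bar\Sigma$. The threshold $\gamma\sqrt{L/n}$ is of larger order than this error and of smaller order than $\lambda$. Hence $\widehat G_0$ contains every link and is contained in $\cB_\pi$. Both claims follow.

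(ii) After a Helmert transformation within each block, the average of $P^k$ over part 1 is $M^{-1}(\langle z_i,z_j\rangle)$. Here $z_1,\dots,z_p$ are the columns of a matrix with $M$ independent rows, each $N(0,\Sigma_1)$ or $N(0,\Sigma_2)$. Call $|\pi(i)-\pi(j)|$ the hidden distance.

Explore the ball around a vertex $j_0$, which is declared a centre. For $s=1,\dots,w$, inspect in turn the vertices at graph distance $s$ from $j_0$. If such a vertex is at hidden distance more than $sw$ from all current centres, declare it a centre, and record as its parent a neighbour at graph distance $s-1$. After step $s$, each vertex at graph distance at most $s$ is within hidden distance $sw$ of a centre. Thus a new centre is at hidden distance more than $w$ from all earlier centres and from all parents recorded so far, its own included.

Let $k=\lceil L\rceil$. If there are at most $k$ centres, the ball has at most $k(2w^2+1)\le W$ vertices. Otherwise we obtain $k$ parent--centre edges $(i_l,j_l)$ of $\widehat G_1$. There are at most $(3kw^2p)^k$ possible sequences of this kind.

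Fix a sequence and reveal its columns in order. Suppose that the columns revealed before $z_{j_l}$ have norm $O(\sqrt M)$, as they do on $\mathcal D$. By Assumptions \ref{a2} and \ref{a3}, the conditional mean of $z_{j_l}$ has norm $O\{L/(p\sqrt n)\}$. By (\ref{faint}), its entries have conditional variances at most $\bar\sigma_{j_lj_l}+O(\sqrt{L/n})$, and they are conditionally independent. On $\mathcal D$ the edge requires
\[
|\langle z_{i_l},z_{j_l}\rangle|/\|z_{i_l}\|>\varkappa\,\bar\sigma_{j_lj_l}^{1/2}(1-CL^{-2}).
\]
This has conditional probability at most $Ce^{-\varkappa^2/2}=C/(pw^2L^2)$. A union bound over sequences and over $j_0$ bounds the failure probability by $p(C/L)^{k}+e^{-p^c}$.

(iii) If $e\in\cB_\pi\setminus\hE_1$, one of the at most $w$ links $f$ between the ends of $e$ is missing from $\widehat G_1$. Since $\omega=0$, we have $\varkappa^2/M=\{1+o(1)\}\lambda^2/b$. On $\mathcal D$ a missing link therefore has $|B_f|\ge c\sqrt L$. Moreover
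\[
\Cov(A_e,B_f)=\frac{d}{d_1+d_2}(\Xi_1-\Xi_2)_{ef}=O(\sqrt{L/n}).
\]
Use (\ref{mgf}) with $z'$ a small multiple of $\pm\sqrt L$. It gives $E\{e^{zA_e}\I(|B_f|\ge c\sqrt L)\}\le q^{-c'}Ee^{zA_e}$ for some $c'>0$, and $wq^{-c'}\to0$. The contribution of $\mathcal D^c$ is negligible by the Cauchy--Schwarz inequality. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{p3}.}
Restrict the data to the columns in $\cO$. The rows are then i.i.d.\ centred Gaussian. For any square-integrable function $\Phi$ of these columns, and any $\Phi_v$ not depending on column $v$,
\begin{equation}\label{ES}
\Var\Phi\le\tau^{-2}\sum_{v}E(\Phi-\Phi_v)^2 .
\end{equation}
This is the spectral gap bound for the Gaussian Gibbs sampler (Amit, 1996), and here is a short proof. Let $\Pi_v$ be conditional expectation given the other columns, acting on linear functions. Each entry has conditional variance at least $\tau$, so $\sum_v(I-\Pi_v)\succeq\tau^2I$. On the $l$th Wiener chaos, conditional expectation acts as $\Pi_v^{\otimes l}$, and $I-\Pi_v^{\otimes l}\succeq(I-\Pi_v)\otimes I^{\otimes(l-1)}$. Summing over $v$ and over the chaoses gives (\ref{ES}).

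Let $\mathcal G$ be generated by the matrices $P^k$ of part 1, restricted to $\cO$. Given $\mathcal G$, the blocks are independent, and each is invariant under orthogonal transformations of its $d_+=d_1+d_2$ rows. Within a block $D_{ij}^k=z_i^{\top}Jz_j$, where $J$ is diagonal with entries $\sqrt d/d_1$ and $-\sqrt d/d_2$. Thus $\tr J=0$ and $\tr J^2=1$. A Haar conjugate of $J$ is centred and isotropic in the space of traceless symmetric matrices, which has dimension $(d_+-1)(d_++2)/2$. Hence
\[
E(D_{ij}^k\mid\mathcal G)=0,\qquad E\{(D_{ij}^k)^2\mid\mathcal G\}\le P_{ii}^kP_{jj}^k+(P_{ij}^k)^2 .
\]
So $E\{U_e(t)\mid\mathcal G\}=0$. Also $E\{U_e(t)^2\mid\mathcal G\}\le2e^{t^2}$ whenever the bounds defining $\mathcal D$ hold on $\cO$ in part 1.

Take $\Phi=T_1(\hE_1^{\cO},t)$ and $\Phi_v=T_1(\hE_1^{\cO\setminus\{v\}},t)$. Both sets of pairs are $\mathcal G$-measurable, so $E\Phi=0$. Every pair in their difference has both ends in the ball of radius $w$ around $v$ in the induced graph. Consider the $\mathcal G$-measurable event that this ball has at most $W$ vertices and the bounds just mentioned hold. On it, $E\{(\Phi-\Phi_v)^2\mid\mathcal G\}\le2W^4$. Its complement has probability smaller than any power of $1/p$, by Proposition \ref{p2}(ii). Since $EU_e(t)^4\le C(1+Ct^2/N)^N\le q^C$, the complement contributes $o(1)$. Now apply (\ref{ES}). \hfill$\square$

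\medskip\noindent\textbf{Proof of Theorem \ref{t1}.}
Work on the events of Proposition \ref{p1}. By (\ref{mgf}), (T0) has probability at most $Cqe^{-2L}$. For each $t$, Chebyshev's inequality bounds the probabilities of (T1)--(T4) by $C/L^2$, using Proposition \ref{p1}(i) and Proposition \ref{p3} with $\cO=\{1,\dots,p\}$. There are $O(\sqrt L)$ values of $t$. \hfill$\square$

\medskip\noindent\textbf{Proof of the upper bounds in Theorems \ref{t2}--\ref{t4}.}
Let $a>\rho_\nu(\beta)$. If (\ref{faint}) fails, some $|\mu_e|$ in part 1 exceeds $\sqrt{8L}\{1-o(1)\}$, and (T0) rejects with probability tending to one. So assume (\ref{faint}). Since $a>-1/4$, each nonzero $|\delta_e|$ exceeds $2/(pn)$, and therefore $\cS\subset\cB_\pi$.

Take $\cE=\cE_*$ for Theorems \ref{t2} and \ref{t3}(i), $\cE=\hE_1$ for Theorem \ref{t3}(ii), and $\cE=\hE_0$ for Theorem \ref{t4}. With probability tending to one, $|\cE|\le q^{\nu+o(1)}$ in all cases, and $\cS\subset\cE$ except possibly when $\cE=\hE_1$. The relevant critical values are thus at most $q^{\nu/2+o(1)}$.

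\emph{The case $a<0$.} Use (T1), (T3) or (T2), according to $\cE$, with $t=1$. In each case $\cE$ is determined by the other part. It contains at least half of $\cS$ with probability tending to one; for $\hE_1$ this follows from Proposition \ref{p2}(iii) with $z=0$ and Markov's inequality. In either part $\mu_e^2\ge q^{a-o(1)}$ on $\cS$. By Proposition \ref{p1}(i), the statistic has conditional mean at least $q^{1-\beta+a-o(1)}$ and conditional variance at most $q^{\nu+o(1)}$. As $1-\beta+a>\nu/2$, the power tends to one.

\emph{The case $a>0$.} By monotonicity we may assume $a\le1$. There is $x$ with $0<x<\min(\sqrt a,\sqrt{1-\beta})$ such that $y=\sqrt a+x$ satisfies
\begin{equation}\label{xy}
1-\beta-x^2+y^2/2>\nu/2 .
\end{equation}
To see this, let $x$ increase to its upper limit. If $a\le1-\beta$, (\ref{xy}) becomes $a>\beta-1+\nu/2$. Otherwise it becomes $\sqrt a+\sqrt{1-\beta}>\sqrt\nu$. In each case the condition follows from $a>\rho_\nu(\beta)$.

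Use the statistics of part 1, conditionally on part 0. Put $z=x\sqrt{2L}$. For $e\in\cS$ let $\zeta_e=\operatorname{sign}(\delta_e)(F_e-\mu_e)$ and
\[
Y_e=e^{z\zeta_e-z^2/2}\,\I(|\zeta_e-z|\le L^{1/4},\ e\in\cE)\le q^{x^2+o(1)}.
\]
Chernoff bounds from (\ref{mgf}), together with Proposition \ref{p2}(iii) if $\cE=\hE_1$, give $EY_e\to1$ uniformly. Also $EY_eY_f\le\exp\{z^2|R_{ef}|+o(1)\}$, which is $1+o(1)$ if $|R_{ef}|\le L^{-2}$. By (\ref{R}), for each $e$ there are at most $CL^4$ other values of $f$, and for these $EY_eY_f\le q^{x^2+o(1)}$. Since $x^2<1-\beta$, Chebyshev's inequality gives $\sum_{e\in\cS}Y_e\ge|\cS|/2$ with probability tending to one.

Hence at least $|\cS|q^{-x^2-o(1)}$ pairs in $\cS\cap\cE$ have $|F_e|\ge\{y-o(1)\}\sqrt{2L}$. Take $t=\lceil y\sqrt{L/2}\rceil$. By Proposition \ref{p1}(ii), each of these pairs has $U_e(t)\ge q^{3y^2/4-o(1)}$, and every pair has $U_e(t)\ge-1$.

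Let $\cE'=\cE\setminus\cS$ if $\cE$ is $\cE_*$ or $\hE_0$, and $\cE'=\hE_1^{\cO}$ if $\cE=\hE_1$. In the last case, each pair of $\cE\setminus\cE'$ lies in the ball of radius $w$ around a vertex outside $\cO$, so $|\cE\setminus\cE'|\le2|\cS|W^2$. In every case $|\cE\setminus\cE'|\le|\cS|q^{o(1)}$. Because $x<y/2$,
\[
T_1(\cE\setminus\cE',t)\ge q^{-y^2/4-o(1)}|\cS|\big\{q^{3y^2/4-x^2-o(1)}-q^{o(1)}\big\}\ge q^{1-\beta-x^2+y^2/2-o(1)} .
\]
By Proposition \ref{p1}(i) or Proposition \ref{p3}, $T_1(\cE',t)=O_P(q^{\nu/2+o(1)})$. By (\ref{xy}), one of (T1), (T2) and (T4) rejects with probability tending to one. \hfill$\square$

\subsection{A family of least favourable covariances}

Let $\lambda'\to0$ be positive with $\lambda'\ge(1+c)\lambda$. Take a directed graph of bounded degree, without loops, on at most $p/3$ \emph{sites}. Suppose that it has a Hamiltonian path starting at a fixed site. Each site $x$ has an entry variable $u_x$, an exit variable $u_x'$, and a middle variable
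\[
\lambda'(u_x+u_x')+\varepsilon_x .
\]
The entry and exit variables are called \emph{anchors}. In both populations they are jointly Gaussian and standard, with $\Cov(u_x',u_y)=\lambda'$ for each arc $x\to y$ and no other correlations.

The centred Gaussian vector $\varepsilon$ is independent of the anchors. Its covariance is $I+(n/n_1)\Delta$ in the first population and $I-(n/n_2)\Delta$ in the second. Here $\Delta$ is symmetric, equals $\pm\delta$ on the edges of a matching of sites, and is zero elsewhere. Under the null $\Delta=0$.

Order the variables along the path, as entry, middle and exit within each site. Any remaining variables are placed in front. The $l$th of them, counting backwards, is $\eta_l+\lambda'\eta_{l-1}$, where $\eta_0$ is the first entry variable and $\eta_1,\eta_2,\dots$ are new independent standard normals.

Then $\|\Sigma_g-I\|\to0$, and every link has correlation $\lambda'\{1+o(1)\}$. If all arcs and all matching edges span at most $w/3-1$ sites along the path, the populations belong to $\cC(w,\lambda)$. They differ exactly on the matching, where $\theta_e=1+o(1)$. We can therefore choose $n\delta^2=2r(a)L\{1+o(1)\}$ so that $r_e\ge r(a)$. The data are a fixed linear function of the anchors, $\varepsilon$ and $\eta$, so we may regard these as observed.

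Let $\Lambda_\varrho$ be the density of a standard bivariate normal with correlation $\varrho$, relative to independence. Put independent standard normals on the vertices of a fixed simple graph. For exponents $s_{xy}\in[1,2]$ on its edges,
\begin{equation}\label{gauss}
\log E\prod_{xy}\Lambda_\varrho(x,y)^{s_{xy}}=\frac{\varrho^2}2\sum_{xy}s_{xy}(s_{xy}-1)+O(|\varrho|^3).
\end{equation}
Indeed, the Gaussian integral is analytic near $\varrho=0$, the products $xy$ on different edges are uncorrelated, and $\log\Lambda_\varrho=\varrho xy+\varrho^2(1-x^2-y^2)/2$ up to terms of third order.

Let $\ell_\pm$ be the likelihood ratio of two data columns of $\varepsilon$ joined by an edge of weight $\pm\delta$, and put $\ell=(\ell_++\ell_-)/2$. The symmetric kernel $\mathsf k=\ell-1$ integrates to zero in each argument. By Mehler's formula its eigenvalues lie in $[-1,1]$, and for $j\ge2$,
\begin{equation}\label{trace}
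\tr\mathsf k^{2j}\le\tr\mathsf k^4\le\prod_g\{1-(n\delta/n_g)^4\}^{-n_g}-1=o(1).
\end{equation}
Expectations of $\ell$ are taken under the null.

\begin{lm}\label{l1}
Let $a<\rho_\nu(\beta)$. There are $c>0$ and $\Theta\in(0,\infty]$ such that $\tilde\ell=\ell\,\I(\ell\le\Theta)$ and $\chi=\max(E\tilde\ell^2-1,\tr\mathsf k^4)$ satisfy
\[
m(1-E\tilde\ell)\le q^{-c},\qquad m^2\chi\le q^{\nu-c}.
\]
If $a>0$, then also $m^sq^{-(s-1)\nu}E\ell^s\le q^{-c}$ for some $s\in(1,2]$.
\end{lm}

\begin{proof}
Let $a>0$. Since $\sum_gn_g(n\delta/n_g)^2=n\delta^2$, convexity and (\ref{gauss}) give $E\ell^s\le q^{s(s-1)a+o(1)}$. The last claim follows by taking the maximizer in (\ref{rho}). With $\Theta=q^\nu/m$, both $m(1-E\tilde\ell)$ and $m^2q^{-\nu}E\tilde\ell^2$ are at most $m\Theta^{1-s}E\ell^s\le q^{-c}$. The trace is covered by (\ref{trace}), because $\rho_\nu(\beta)>0$ implies $2(1-\beta)<\nu$.

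For $a<0$ take $\Theta=\infty$. Then
\[
\chi=\tr\mathsf k^2=\tfrac12\sum_\pm\prod_g\{1\pm(n\delta/n_g)^2\}^{-n_g}-1=O(n^2\delta^4)\le q^{2a+o(1)},
\]
and $a<\min\{0,\rho_\nu(\beta)\}$ implies $2(1-\beta)+2a<\nu$.
\end{proof}

\subsection{Lower bounds in Theorems \ref{t2} and \ref{t4}}

In this subsection the graph of sites is fixed. The null is then a single distribution, and the anchors can be ignored.

A \emph{row pair} consists of two disjoint sets of $h$ sites. We shall choose a collection of disjoint row pairs, possibly at random, and join the two rows of each by an independent uniform bijection. This gives a matching $\Pi$, whose size will be nonrandom and of order $p$. Keep each edge with probability $\vartheta=2m/|\Pi|$ and give it a random sign. At least $m$ edges are kept with probability tending to one.

The likelihood ratio of the mixture is at least
\[
\widetilde{\mathcal L}=E_\Pi\prod_{e\in\Pi}(1-\vartheta+\vartheta\tilde\ell_e),
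\]
and $E\widetilde{\mathcal L}\to1$ by Lemma \ref{l1}. If $E\widetilde{\mathcal L}^2\le1+o(1)$, the likelihood ratio converges to one in $L^1$ and the minimax risk tends to one.

For an independent copy $\Pi'$, the union of $\Pi$ and $\Pi'$ consists of double edges, paths and even cycles. A double edge contributes a factor at most $1+\vartheta^2\chi$ to the second moment. On the other components, bound $\tilde\ell$ by $\ell$. A path then contributes $1$, and a cycle of length $2j$ contributes $1+\vartheta^{2j}\tr\mathsf k^{2j}\le1+\vartheta^2\chi$.

In both constructions below, cycles and double edges occur only within row pairs common to the two copies. There they correspond to the cycles of a uniform permutation of $h$ objects. If $X$ is the number of common row pairs, it follows that
\begin{equation}\label{second}
E\widetilde{\mathcal L}^2\le E(1+\epsilon)^X,\qquad \epsilon=\prod_{i=1}^h(1+\vartheta^2\chi/i)-1\le CLq^{\nu-1-c},
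\end{equation}
with $c$ as in Lemma \ref{l1}.

\medskip\noindent\textbf{Known order.}
Let the graph be a directed path and let $h=\lfloor w/12\rfloor$. Cut the path into $\lfloor p/(6h)\rfloor$ segments of $2h$ sites, and use the two halves of each segment as a row pair. Then $X\epsilon\le CLq^{\nu-c}/(ph)\to0$, since $ph=q^{\nu+o(1)}$. This proves the lower bound in Theorem \ref{t2}. As $\cC_\pi\subset\cC$, it also proves those in Theorem \ref{t3}(ii) and, for $\omega=0$, in Theorem \ref{t4}.

\medskip\noindent\textbf{Unknown order, $\omega>0$.}
Fix an integer $J>1/c$ and put $K=J+1$. Let $R$ be the largest multiple of $4$ such that $h=R^J\le\min(w,\sqrt p)/L$. Then $ph^2=q^{\nu+o(1)}$ and $R\epsilon\to0$.

\emph{The graph.} A patch is the set $\{1,\dots,3h\}\times\{1,\dots,Kh\}$. It has arcs in both directions between distinct sites $(x,y)$ and $(x',y')$ with $|x-x'|\le1$ and $|y-y'|\le2K$. Take $\lfloor p/(9Kh^2)\rfloor$ patches, and add an arc from $(1,Kh)$ in each patch to $(1,1)$ in the next.

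\emph{A random Hamiltonian path.} Independently in each patch, draw independent variables $\alpha_{j,i}$, uniform on $\{1,\dots,R^j/4\}$, for $1\le j\le J$ and $i\ge0$. For integers $0\le t\le h$ put
\[
\psi(t)=\sum_{j=1}^J\min\{\operatorname{dist}(t,R^j\mathbb Z),\ \alpha_{j,\lfloor t/R^j\rfloor}\},\qquad
f_x(t)=Kt+\min\{\psi(t),(x-h)_+\}.
\]
The function $\psi$ is $J$-Lipschitz, takes values in $[0,h]$, and vanishes at $0$ and $h$. Hence $f_x$ increases from $0$ to $Kh$ in steps between $1$ and $2K-1$, and $|f_x-f_{x+1}|\le1$.

Define level $t$, for $1\le t\le h$, as $\{(x,y):f_x(t-1)<y\le f_x(t)\}$. Traverse the levels in increasing order, alternately from left to right and from right to left, moving upwards within each column. Consecutive sites are joined by an arc. Since $h$ is even, this is a Hamiltonian path from $(1,1)$ to $(1,Kh)$. A level has at most $6Kh$ sites, and the levels of the two ends of an arc differ by at most $2K+1$. So every arc, and every pair of sites in one level, spans $O(h)=o(w)$ sites along the path.

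\emph{The row pairs.} Let $\mathcal T$ consist of the integers $0\le t<h$ whose $J$ digits in base $R$ all lie in $[R/4,3R/4)$. Then $|\mathcal T|=2^{-J}h$, and $\psi(t)=\sum_j\alpha_{j,\lfloor t/R^j\rfloor}$ on $\mathcal T$. For each $t\in\mathcal T$ use the rows
\[
\{(x,Kt):x\le h\}\qquad\text{and}\qquad\{(x,Kt+\psi(t)):x>2h\}.
\]
Both lie in level $t$, and $|\Pi|\asymp p$.

Following an edge of $\Pi$ and then an edge of $\Pi'$ moves from left row $t$ to the left row $t'$ with $Kt'+\psi'(t')=Kt+\psi(t)$. This map is strictly increasing where it is defined, so its periodic points are fixed. Cycles therefore occur only where $\psi(t)=\psi'(t)$, that is, in common row pairs. Thus (\ref{second}) applies.

\emph{The overlap.} Consider an interval $[iR^j,(i+1)R^j)$ that meets $\mathcal T$. For $z\in\mathbb Z$, let $X_j(z)$ count the $t\in\mathcal T$ in it for which
\[
z+\sum_{l\le j}(\alpha_{l,\lfloor t/R^l\rfloor}-\alpha'_{l,\lfloor t/R^l\rfloor})=0 .
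\]
Put $\Psi_j(z)=E(1+\epsilon)^{X_j(z)}-1$. Then $\Psi_0(z)=\epsilon\I(z=0)$. The $R/2$ subintervals meeting $\mathcal T$ are conditionally independent, so
\[
1+\Psi_j(z)=E\{1+\Psi_{j-1}(z+\alpha_{j,i}-\alpha_{j,i}')\}^{R/2}.
\]
If $R\max\Psi_{j-1}\le1$, this gives $\Psi_j(z)\le R\,E\Psi_{j-1}(z+\alpha_{j,i}-\alpha_{j,i}')$. The variable $\alpha_{j,i}-\alpha'_{j,i}$ has point probabilities at most $4R^{-j}$. Since $4R\epsilon\le1$, induction yields
\[
\sum_z\Psi_j(z)\le R^j\epsilon,\qquad\max_z\Psi_j(z)\le4\epsilon .
\]
Each patch contributes $1+\Psi_J(0)\le1+4\epsilon$ to (\ref{second}). Therefore
\[
\log E\widetilde{\mathcal L}^2\le 4\epsilon p/h^2\le CLq^{\nu-c}/(ph^2)\to0 .
\]
This completes the proofs of Theorems \ref{t2} and \ref{t4}. \hfill$\square$

\subsection{Lower bound in Theorem \ref{t3}(i)}

By monotonicity assume $0<a<\rho_1(\beta)$. Fix $b'\in(\limsup b,1)$ and put $\lambda'^2=2b'\log(p)/(n_1+n_2)$. The graph of sites will now be random under both hypotheses. We first treat one layer of links.

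\begin{lm}\label{l2}
Let $Q=p^{1-o(1)}$, and let $\varphi$ be a uniform permutation of $\{1,\dots,Q\}$. Given $\varphi$, let the pairs of columns $(x_i,y_{\varphi(i)})$ be independent, each consisting of $n_1+n_2$ independent standard normal pairs with correlation $\lambda'$. Let $\varphi'$ be an independent draw from the posterior of $\varphi$ given the columns. Then $P\{\varphi'(1)=\varphi(1)\}\le p^{-c_1}$ for large $p$, where $c_1>0$ depends only on $b'$ and $\xi$.
\end{lm}

\begin{proof}
Let $\Lambda$ be the product of $\Lambda_{\lambda'}$ over the rows. The posterior is $\mu(\varphi)\propto\prod_i\Lambda(x_i,y_{\varphi(i)})$. Fix $b''\in(b',1)$ and an integer $J>1/(1-b'')$, and put $\Theta=p^{b''}$. Take disjoint subsets $I_1,\dots,I_J$ of $\{2,\dots,Q\}$ of size $Q_0=\lfloor(Q-1)/J\rfloor$.

For $\mathbf i=(i_1,\dots,i_J)\in\prod_tI_t$, set $i_0=1$ and read subscripts modulo $J+1$. Define
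\[
\Omega^\pm(\varphi,\mathbf i)=\prod_{t=0}^J\Lambda(x_{i_t},y_{\varphi(i_{t\pm1})})\,
\I\{\Lambda(x_{i_t},y_{\varphi(i_{t\pm1})})\le\Theta,\ \Lambda(x_{i_t},y_{\varphi(i_t)})\le\Theta\}.
\]
Let $\varphi^{\mathbf i}$ agree with $\varphi$ except that $\varphi^{\mathbf i}(i_t)=\varphi(i_{t+1})$. Then
\[
\mu(\varphi)\,\Omega^+(\varphi,\mathbf i)=\mu(\varphi^{\mathbf i})\,\Omega^-(\varphi^{\mathbf i},\mathbf i),\qquad \varphi(1)=\varphi^{\mathbf i}(i_J).
\]
Put $\bar\Omega=Q_0^{-J}\sum_{\mathbf i}\Omega^+(\varphi,\mathbf i)$ and $\bar\Omega_j=Q_0^{-J}\sum_{\mathbf i:i_J=j}\Omega^-(\varphi,\mathbf i)$. Sum the preceding identity over $\mathbf i$ and over the $\varphi$ with $\varphi(1)=\varphi'(1)$, and take expectations. This gives
\begin{equation}\label{switch}
E[\I\{\varphi(1)=\varphi'(1)\}\bar\Omega]=E\sum_{j\in I_J}\I\{\varphi(j)=\varphi'(1)\}\bar\Omega_j\le\Big(\sum_{j\in I_J}E\bar\Omega_j^2\Big)^{1/2},
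\end{equation}
because at most one indicator in the middle sum is nonzero.

Given $\varphi$, the columns have density $\prod_i\Lambda(x_i,y_{\varphi(i)})$ relative to independence. Thus $E\Omega^\pm$ is the integral of a product of truncated kernels around a cycle of length $2J+2$. Since $n\lambda'^3=O(p^{-c})$, (\ref{gauss}) shows that the untruncated integral is $1+O(p^{-c})$. For $1<s<\min(2,b''/b')$, truncating one edge removes at most $\Theta^{1-s}p^{s(s-1)b'+o(1)}=O(p^{-c})$. Hence $E\bar\Omega=1+O(p^{-c})$.

Suppose $\mathbf i$ and $\mathbf i'$ agree in exactly $k$ positions. Their weights share at most $k$ kernel factors if $k<J$, and $J+1$ factors if $k=J$. Bound each squared truncated kernel by $\Theta\Lambda$ and apply (\ref{gauss}). Pairs with $k=0$ contribute at most $1+O(p^{-c})$ to $E\bar\Omega^2$. For either sign, the pairs with $k\ge1$ contribute
\[
O\{\Theta/Q_0+\Theta(\Theta/Q_0)^J\}=O(p^{-c}).
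\]
So $E(\bar\Omega-1)^2=O(p^{-c})$ and $\sum_jE\bar\Omega_j^2=O(p^{-c})$. The lemma follows from (\ref{switch}).
\end{proof}

\emph{The prior.} Fix an integer $K\ge1/c_1$. Take $H=\lceil L^2\rceil$ groups, each with $K+1$ layers of $Q=\lfloor p/\{3H(K+1)\}\rfloor$ sites. Within each group, join consecutive layers by arcs along independent uniform bijections. This creates $HQ$ chains. Write $\Gamma_j$ for the bijections of group $j$.

Arrange the chains in a uniform cyclic order. Let $\varphi_0$ be the resulting bijection from last-layer sites to first-layer sites, and add its arcs, except the one entering a fixed first-layer site. The graph is now a single directed path.

Under the alternative, draw $m$ chains of group 1 without replacement. Join the two ends of each by a matching edge with a random sign. These edges span $K$ sites, so the prior is supported in the class. Note that $m=o(Q)$, since $\beta>1/2$.

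Let $\bB$ be the columns of the anchors on the arcs inside chains. It suffices to show that the two laws of $(\bB,\varphi_0,\varepsilon)$ merge in total variation, because the other anchors can be simulated from $\varphi_0$.

\emph{Removing $\varphi_0$.} Given the chains and $\bB$, the bijection $\varphi_0$ is uniform on $(HQ-1)!$ of its $(HQ)!$ possible values. The conditional mutual information $I(\Gamma_1,\dots,\Gamma_H;\varphi_0\mid\bB)$ is therefore at most $\log(HQ)$. The $\Gamma_j$ are independent given $\bB$. By superadditivity, symmetry and data processing, under the alternative
\[
I(\varepsilon;\varphi_0\mid\bB)\le I(\Gamma_1;\varphi_0\mid\bB)\le H^{-1}\log p\to0 .
\]
By Pinsker's inequality we may treat $\varepsilon$ and $\varphi_0$ as independent given $\bB$, at a cost $o(1)$ in total variation. They are so under the null, and $(\bB,\varphi_0)$ has the same law under both hypotheses. It remains to compare the laws of $(\bB,\varepsilon)$, and only group 1 matters.

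\emph{Adding one difference at a time.} Let $\mathbb P_j$ be the law of $(\bB,\varepsilon)$ when only the first $j$ chosen chains carry a difference. To compare $\mathbb P_j$ with $\mathbb P_{j+1}$, reveal those $j$ chains. Their columns have the same law in both cases and can be discarded. What remains is the same model with $Q'=Q-j\ge Q/2$ chains, and with either no difference or one. The likelihood ratio is
\[
\sum_{x,y}\varpi_{xy}\,\ell(\varepsilon_x,\varepsilon_y),
\]
where $Q'\varpi_{xy}$ is the posterior probability, given the remaining anchors, that the chain starting at $x$ ends at $y$.

Draw a second set of chains from this posterior, and follow both chains from $x$. Different layers use disjoint anchors and are independent. If the two chains are at the same site, they stay together at the next step with probability at most $p^{-c_1}$, by Lemma \ref{l2}. If they are at different sites, they meet with probability at most $1/(Q'-1)$, by symmetry. Therefore
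\[
E\sum_{x,y}\varpi_{xy}^2\le\frac1{Q'}\Big(p^{-c_1K}+\frac K{Q'-1}\Big)=q^{-1+o(1)}.
\]

The inequality of von Bahr and Esseen (1965) states that $E|\sum_i\zeta_i|^s\le2\sum_iE|\zeta_i|^s$ for independent centred $\zeta_i$ and $1\le s\le2$. Apply it conditionally, first to the sum over $x$ and then to the sum over $y$. With Jensen's inequality, this gives
\[
E\Big|\sum_{x,y}\varpi_{xy}\mathsf k(\varepsilon_x,\varepsilon_y)\Big|^s\le4E|\mathsf k|^s\,E\sum_{x,y}\varpi_{xy}^s\le8E\ell^s\Big(E\sum_{x,y}\varpi_{xy}^2\Big)^{s-1}.
\]
Take $s$ from Lemma \ref{l1} with $\nu=1$. The triangle inequality now yields
\[
\|\mathbb P_m-\mathbb P_0\|_{\rm TV}\le\big\{8m^sq^{-(s-1)+o(1)}E\ell^s\big\}^{1/s}\to0 .
\]
This completes the proof of Theorem \ref{t3}. \hfill$\square$

\subsection{Proof of Corollary \ref{c1}}

By Davydov's inequality, $|\sigma_{ijg}|\le Ce^{-c|\pi(i)-\pi(j)|}$. So Assumption \ref{a3} holds with $w=\lceil L^2\rceil$, which gives the upper bounds in (i).

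For the lower bounds, use the construction for Theorem \ref{t3}(i), or the known-order construction with $h=1$. These are Gaussian with bounded bandwidth, so the mixing coefficients vanish beyond a fixed lag. At smaller lags they are $o(1)$ by Pinsker's inequality, because the cross-covariance between past and future has Frobenius norm $o(1)$. The constructions thus satisfy the mixing condition for large $p$. They also satisfy the conditions in (ii).

For the upper bound in (ii), use only (T0) and (T2), with $\gamma^2=o(b)$. Their analysis rests on Propositions \ref{p1} and \ref{p2}(i), whose proofs use Assumption \ref{a2} only through (F1), (F2) and the bounds on the variances. Sub-Gaussianity of the coordinates gives (F1). For (F2), the matrix $V$ gains the term $\sum_g d\,\mathcal K_g/(d_g+1)$, where $\mathcal K_g$ holds the fourth cumulants. Split four indices at their largest gap in the order $\pi$. Davydov's inequality then shows that their cumulant decays exponentially in the hidden diameter of the indices. Hence $\mathcal K_g$ and $\Sigma_g$ have bounded absolute row sums, and (F2) follows. \hfill$\square$

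\end{document}
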